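\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sym}{\mathrm{Sym}_0}

\begin{document}

\title{Optimal Convergence Rate of Bearing-based Localization\\ under Affine Maneuvers of Generic Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast an affine maneuver can make bearing-based localization converge. A team of unmanned aerial vehicles (UAVs) in $\R^d$ runs the standard leader--follower observer with a fixed scalar gain $k_\delta$ over a connected undirected graph, and only the maneuver is designed. We assume that no two edges of the nominal formation are parallel, and we place no bound on the speed or distortion of the maneuver. We prove that the best asymptotic rate is $k_\delta(d-1)/d$ times the mean degree of the followers, minimized over the components of the follower subgraph. A smooth periodic maneuver attains this rate, and no motion, affine or not, exceeds it. On chains of $n$ UAVs, it is larger by a factor of at least order $n^2$ than the rate of the same observer supplied with complete relative positions. With suitable tracking gains, the rate carries over locally to simultaneous localization and affine formation tracking of fixed-wing UAVs. The optimal maneuver is obtained by an existence proof. We also show that the speedup comes only after a transient, and that for some formations it requires large distortion.
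\end{abstract}

\section{Introduction}\label{sec:intro}

Cameras and other passive sensors allow a team of unmanned aerial vehicles (UAVs) to localize itself when only a few members, the leaders, know their global positions. In the standard distributed observer of \citet{ZZ16}, each follower corrects its position estimate by using the bearings to its neighbors. The localization error is governed by the bearing Laplacian. For constant bearings, its decay rate is the gain times the smallest eigenvalue of the follower block of this matrix. The eigenvalue can be very small, and keeping it above a prescribed margin is an active research topic \citep{SLF26}.

Motion provides additional information. \citet{TCHS22} and \citet{TL23} showed that persistence of excitation (PE) of the bearings can replace bearing rigidity. The guaranteed rates then depend on the PE constants. For directed acyclic graphs, \citet{BTBH26} removed this dependence by replacing the fixed gain with a Riccati-type matrix gain. These results treat the exciting motion as given.

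Affine formation control \citep{LWCFH16,Z18} makes the motion a design variable, since the leaders can rotate, scale and shear the whole team. \citet{LSCWS23} combined it with the bearing-based observer in a simultaneous localization and affine formation tracking (SLAFT) scheme for fixed-wing UAVs, and proved exponential convergence under a PE condition. Their scheme raises a question that, to our knowledge, has not been studied: \emph{how fast can the localization error be made to decay by the choice of the affine maneuver alone?}

There is a natural guess. A bearing reveals $d-1$ of the $d$ components of a relative position. If the formation tumbles quickly, the observer behaves like one that measures complete relative positions, slowed down by the factor $(d-1)/d$. Neither constant bearings nor the PE estimate of \citet{LSCWS23} can give more than this averaged rate (Proposition~\ref{prop:average}). Nevertheless, the guess is wrong by an unbounded factor. For generic formations, the optimum is set by the \emph{mean} eigenvalue of the grounded graph Laplacian instead of the smallest one.

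The closest results concern the equalization of Lyapunov exponents. A freely chosen skew-symmetric term can move the exponents of a linear system toward their mean \citep{ACW83,CDI07,LNP13}. So can arbitrary small perturbations of a family of matrices without a dominated splitting \citep{BM15}. Neither freedom is available here. Every admissible system matrix is a symmetric bearing Laplacian, and it depends on only $d^2-1$ maneuver parameters, however large the team is. The main contributions are the following.
\begin{itemize}
\item[i)] We determine the optimal asymptotic rate for every connected undirected graph and every nominal formation without parallel edges, when the speed and distortion of the maneuver are unrestricted. A smooth periodic affine maneuver attains it, and no other motion is faster. The result follows from a controllability theorem for the transition matrix of the observer.
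\item[ii)] We show that, with suitable tracking gains and a feedforward of the planned acceleration, the same number is the optimal local convergence rate of the nonlinear SLAFT loop.
\item[iii)] We identify two costs of the optimum. No motion can reduce the worst-case error substantially before the time scale of the averaged rate. Moreover, maneuvers of bounded distortion, which include all rotations and scalings, can be slower than the optimum by an arbitrarily large factor.
\end{itemize}

Section~\ref{sec:problem} introduces the notation and formulates the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} concludes. The two theorems are proved in the appendices.

\section{PROBLEM DESCRIPTION}\label{sec:problem}

\subsection{Preliminaries}

Consider $n$ UAVs with positions $p_i\in\R^d$, $d\ge2$, interacting over a fixed connected undirected graph $\mathcal G$. There are $n_l\ge1$ leaders and $n_f=n-n_l\ge1$ followers. The neighbor set of UAV $i$, including leaders, is $\mathcal N_i$.

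Edges between two leaders do not enter the observer. Label the other edges by $k=1,\dots,m$ and orient them arbitrarily. Let $q_k\in\R^{n_f}$ be the incidence vector of edge $k$ restricted to the followers. The grounded graph Laplacian
\[
L=\sum_{k=1}^m q_kq_k^\top
\]
is positive definite. For $x\ne0$, let $\pi_x=I_d-xx^\top/\|x\|^2$. If edge $k=(i,j)$ has the vector $e_k=p_j-p_i\neq0$, the follower block of the bearing Laplacian is
\begin{equation}\label{eq:LB}
L_{Bff}(p)=\sum_{k=1}^m q_kq_k^\top\otimes\pi_{e_k},\qquad 0\le L_{Bff}(p)\le L\otimes I_d .
\end{equation}

Let $\mathcal C_1,\dots,\mathcal C_{n_c}$ be the connected components of the subgraph induced by the followers, and put $N_\sigma=d|\mathcal C_\sigma|$. Each $q_k$ is supported on one component. Hence $L$ and $L_{Bff}$ are block diagonal, and a subscript $\sigma$ denotes the block of $\mathcal C_\sigma$. The group of block diagonal matrices whose blocks have determinant one is
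\[
\mathbb G=\SL(N_1)\times\dots\times\SL(N_{n_c}).
\]
The standard basis of $\R^d$ is $u_1,\dots,u_d$, and matrix norms are spectral norms.

\subsection{Affine Formation Control}

Fix a nominal configuration $r$ of distinct points $r_1,\dots,r_n$, with edge vectors $z_k=r_j-r_i$.

\begin{defi}[Affine Maneuver]
An affine maneuver is a target trajectory $p_i^*(t)=A(t)r_i+b(t)$, where $A$ and $b$ are smooth and $A(t)$ is invertible. Its distortion is $\sup_t\|A(t)\|\,\|A(t)^{-1}\|$.
\end{defi}

Along an affine maneuver we have $L_{Bff}(p^*(t))=B(A(t))$, where
\begin{equation}\label{eq:BA}
B(A)=\sum_{k=1}^m q_kq_k^\top\otimes\pi_{Az_k}.
\end{equation}
Thus neither the translation $b$ nor the scale of $A$ affects the observer.

An equilibrium stress consists of edge weights $\varpi_{ij}=\varpi_{ji}$ with $\sum_{j\in\mathcal N_i}\varpi_{ij}(r_j-r_i)=0$ for all $i$. The stress matrix $\Omega$ is the Laplacian with these weights. Its follower block is $\Omega_{ff}$, and $\bar\Omega_{ff}=\Omega_{ff}\otimes I_d$. The following standard assumption implies $\Omega_{ff}>0$ \citep{Z18}. It is needed only for tracking.

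\begin{assu}\label{assu:stress}
The nominal positions of the leaders affinely span $\R^d$, and $\Omega$ is positive semi-definite with rank $n-d-1$.
\end{assu}

We call edge $k$ \emph{solitary} if $z_k$ is not parallel to $z_l$ for any $l\ne k$.

\begin{assu}\label{assu:solitary}
Every follower is joined to a leader by a path of solitary edges.
\end{assu}

\begin{rema}
Assumption~\ref{assu:solitary} holds if no two edges are parallel, and therefore for almost every $r$. In $\R^3$ it holds whenever $n\ge4$ and no four UAVs are coplanar. Bearing localizability of the nominal formation is not assumed.
\end{rema}

\subsection{Problem Formulation}

Each follower measures its own velocity and the bearings $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. As in \citet{LSCWS23}, it runs the observer
\begin{equation}\label{eq:observer}
\dot{\hat p}_i=\dot p_i-k_\delta\sum_{j\in\mathcal N_i}\pi_{g_{ij}}(\hat p_i-\hat p_j),
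\end{equation}
where $k_\delta>0$ is fixed and $\hat p_j=p_j$ for the leaders. The localization errors $\delta_i=\hat p_i-p_i$ satisfy
\begin{equation}\label{eq:error}
\dot\delta_f=-k_\delta L_{Bff}(p(t))\,\delta_f .
\end{equation}
By a \emph{motion} we mean a continuous trajectory $p(t)$ along which neighbors do not collide. Let $\Phi(t)$ be the transition matrix of \eqref{eq:error} from time $0$ to time $t$. The \emph{rate} of the motion is
\[
\gamma=-\limsup_{t\to\infty}\frac1t\log\|\Phi(t)\| .
\]

\begin{prob}[Rate-optimal Maneuver]\label{prob:1}
Find the supremum of the rate over all affine maneuvers of $(\mathcal G,r)$, and decide whether it is attained.
\end{prob}

\begin{prob}[Rate-optimal Tracking]\label{prob:2}
Find the best local convergence rate when the followers steer by their estimates, so that the actual motion differs from the planned one.
\end{prob}

\section{Main Results}\label{sec:main}

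\subsection{The rate-optimal affine maneuver}

Define
\begin{equation}\label{eq:gamma}
\gamma_\sigma=k_\delta\,\frac{d-1}{d}\,\frac1{|\mathcal C_\sigma|}\sum_{i\in\mathcal C_\sigma}|\mathcal N_i|,\qquad
\gamma^*=\min_\sigma\gamma_\sigma,\qquad
\Gamma=\operatorname{diag}(\gamma_\sigma I_{N_\sigma}).
\end{equation}
The following theorem solves Problem~\ref{prob:1} under Assumption~\ref{assu:solitary}.

\begin{theo}\label{theo:rate}
The localization error system \eqref{eq:error} has the following properties.
\begin{itemize}
\item[(i)] Every motion satisfies $\|\Phi(t)\|\ge e^{-\gamma^*t}$ for all $t\ge0$.
\item[(ii)] Under Assumption~\ref{assu:solitary}, for every $G\in\mathbb G$ there are $T>0$ and a smooth $T$-periodic map $A:\R\to\SL(d)$ with $A(0)=I_d$, such that the corresponding affine maneuver gives
\[
\Phi(T)=e^{-\Gamma T}G .
\]
\item[(iii)] Under Assumption~\ref{assu:solitary}, the maneuver obtained for $G=I$ satisfies $\|\Phi(t)\|\le e^{-\gamma^*(t-T)}$ for all $t\ge0$. Hence the optimal rate is $\gamma^*$, and it is attained.
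\end{itemize}
\end{theo}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

If the follower subgraph is connected, each period of the optimal maneuver restores the nominal shape and multiplies every follower's error vector by the same number $e^{-\gamma^*T}$. By part (i), moving all $n$ UAVs independently would bring no further gain in rate.

\begin{rema}
The mechanism can be described informally. When the formation is squeezed toward a line with direction $u$, the matrix $B(A)$ approaches $L\otimes\pi_u$. The $u$-component of the error is then undamped in every eigenmode of $L$, so a mode with a large eigenvalue can temporarily be slower than one with a small eigenvalue. When the formation is flattened along a solitary edge, the bearing of that edge can be turned almost independently of the others, which couples the modes. Together, these operations let the error circulate through all modes and receive the mean damping.
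\end{rema}

\subsection{The SLAFT control scheme along the optimal maneuver}

Let $d=3$. A fixed-wing UAV with speed $v_i>0$ and unit heading $h_i$ is modeled by
\[
\dot p_i=v_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad \dot v_i=\tau_i .
\]
The leaders follow $p^*$ exactly. The followers use \eqref{eq:observer} together with
\begin{equation}\label{eq:control}
\begin{aligned}
\tau_i&=h_i^\top(\ddot p_i^*-f_i),\qquad \omega_i=\frac1{v_i}\,h_i\times(\ddot p_i^*-f_i),\\
f_i&=\sum_{j\in\mathcal N_i}\varpi_{ij}\big[k_p(\hat p_i-\hat p_j)+k_v(\dot p_i-\dot p_j)\big].
\end{aligned}
\end{equation}
This is the first scheme of \citet{LSCWS23}, with the feedforward term written for a general planned acceleration. It gives $\ddot p_i=\ddot p_i^*-f_i$. With $\tilde p=p-p^*$, we obtain the same error system as in that paper:
\begin{subequations}\label{eq:loop}
\begin{align}
\dot\delta_f&=-k_\delta L_{Bff}(p^*+\tilde p)\,\delta_f,\label{eq:loop1}\\
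\ddot{\tilde p}_f&=-k_p\bar\Omega_{ff}\tilde p_f-k_v\bar\Omega_{ff}\dot{\tilde p}_f-k_p\bar\Omega_{ff}\delta_f .\label{eq:loop2}
\end{align}
\end{subequations}
Write $x=(\delta_f,\tilde p_f,\dot{\tilde p}_f)$.

\begin{theo}\label{theo:loop}
Under Assumptions~\ref{assu:stress}--\ref{assu:solitary}, the following statements hold.
\begin{itemize}
\item[(i)] Let $A$ be as in Theorem~\ref{theo:rate}(iii), and let $b$ be such that $\inf_{i,t}\|\dot p_i^*(t)\|>0$. Suppose that $k_v\lambda_{\min}(\Omega_{ff})>2\gamma^*$ and $k_p\ge\gamma^*k_v$. Then there are $\varepsilon,C>0$ such that every solution with $\|x(0)\|<\varepsilon$ is collision-free, has positive speeds, and satisfies
\begin{equation}\label{eq:local}
\|x(t)\|\le Ce^{-\gamma^*t}\|x(0)\|,\qquad t\ge0 .
\end{equation}
\item[(ii)] No affine maneuver and no gains $k_p,k_v$ give such an estimate with an exponent larger than $\gamma^*$.
\end{itemize}
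\end{theo}

\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

In case (i), system \eqref{eq:loop} is periodic. Therefore every solution that converges to zero, for instance under the PE condition of \citet{LSCWS23}, is $O(e^{-\gamma^*t})$.

\begin{rema}
If $A_1(t)$ is optimal for unit gain, then $\varrho A_1(k_\delta t)$ is optimal for gain $k_\delta$, for every $\varrho>0$. Choose $\varrho$ to meet a required separation, and let $b(t)$ be a circular cruise trajectory. As $k_\delta\to0$, all planned velocities and accelerations tend uniformly to those of $b$. Any speed and acceleration limits that $b$ meets strictly are therefore met by the plan when the gain is small enough. We do not claim that $\gamma^*$ is attainable when the gain, the separation and the flight envelope are all prescribed.
\end{rema}

\subsection{Comparison with the averaged rate}

If relative positions are measured, the projections in \eqref{eq:LB} are replaced by $I_d$, and the observer has the rate $k_\delta\lambda_{\min}(L)$. Averaging the projections over all directions gives instead
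\[
\gamma_{av}=k_\delta\,\frac{d-1}{d}\,\lambda_{\min}(L).
\]
The next result shows that $\gamma_{av}$ limits both the PE level and the initial transient.

\begin{prop}\label{prop:average}
For every motion, the following statements hold.
\begin{itemize}
\item[(i)] If $\int_t^{t+T}L_{Bff}\,ds\ge\alpha I$, then $k_\delta\alpha/T\le\gamma_{av}$. In particular, constant bearings give a rate of at most $\gamma_{av}$.
\item[(ii)] $\|\Phi(t)\|\ge(2-\gamma_{av}t)/(2+\gamma_{av}t)$ for all $t\ge0$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\phi$ be a unit eigenvector of $L$ for $\lambda_{\min}(L)$. Since $\tr\pi_x=d-1$,
\[
\frac{k_\delta}{d}\sum_{a=1}^d(\phi\otimes u_a)^\top L_{Bff}(p)(\phi\otimes u_a)=\gamma_{av}
\]
for every $p$. Integration gives (i).

For (ii), fix $t$. By the same identity, some $\delta_0=\phi\otimes u_a$ satisfies $k_\delta\int_0^t\delta_0^\top L_{Bff}\delta_0\,ds\le\gamma_{av}t$. Start \eqref{eq:error} at $\delta_0$ and put $\beta=\|\delta_f(t)\|\le1$. Then $k_\delta\int_0^t\delta_f^\top L_{Bff}\delta_f\,ds=(1-\beta^2)/2$, and the Cauchy--Schwarz inequality yields
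\[
1-\beta\le1-\delta_0^\top\delta_f(t)=k_\delta\int_0^t\delta_0^\top L_{Bff}\delta_f\,ds\le\sqrt{\gamma_{av}t\,(1-\beta^2)/2}.
\]
Hence $2(1-\beta)\le\gamma_{av}t(1+\beta)$, which proves (ii).
\end{proof}

The localization rate guaranteed by \citet{LSCWS23} is smaller than $k_\delta\alpha/T$, so optimizing that estimate over maneuvers cannot give more than $\gamma_{av}$. Part (ii) shows that the worst-case error stays above one third of its initial value before time $1/\gamma_{av}$. The advantage in Theorem~\ref{theo:rate} thus concerns the asymptotic rate.

\section{EXAMPLES}\label{sec:examples}

This section gives three analytical examples. The first two use generic configurations on graphs that start from a clique of $d+1$ leaders, and in which each further vertex is adjacent to some $d+1$ mutually adjacent earlier vertices. These formations satisfy both assumptions. Indeed, let $w_i\in\R^n$ be the affine dependence among vertex $i$ and those $d+1$ vertices. The vectors $w_i$ are linearly independent, so $\Omega=\sum_iw_iw_i^\top$ is a positive semi-definite stress matrix of rank $n-d-1$.

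\emph{Bearings can give a higher rate than relative positions.} Let $d=3$, join UAVs $i$ and $j$ when $0<|i-j|\le4$, and take the first four as leaders. For $n_f\ge4$, the follower degrees sum to $8n_f-10$. The vector $\phi=(1,2,\dots,n_f)^\top$ satisfies $\phi^\top L\phi\le30n_f$ and $\|\phi\|^2\ge n_f^3/3$. Therefore
\[
\gamma^*=\frac23\Big(8-\frac{10}{n_f}\Big)k_\delta,\qquad
k_\delta\lambda_{\min}(L)\le\frac{90}{n_f^2}\,k_\delta .
\]
For $100$ followers, the bearing-based observer attains a rate above $5.26k_\delta$. With complete relative positions, the rate is at most $0.009k_\delta$. This happens although $L_{Bff}\le L\otimes I_d$ at every instant.

\emph{Large distortion can be necessary.} Take two adjacent followers, indexed here by $1$ and $2$, and a clique of $n_l\ge d+1$ leaders with $n_l$ even. Follower $1$ is adjacent to $d$ leaders, and follower $2$ to all of them. Then $\gamma^*=k_\delta(d-1)(n_l+d+2)/(2d)$. Place the leaders in pairs, each subtending at follower $2$ an angle whose squared sine is at least $1/2$.

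Consider a maneuver of distortion at most $\kappa$. It reduces the sine of an angle by a factor of at most $\kappa$. Two bearings $g,g'$ at an angle $\vartheta$ satisfy
\[
\pi_g+\pi_{g'}\ge(1-|\cos\vartheta|)I_d\ge\tfrac12\sin^2\vartheta\,I_d .
\]
Hence the $d\times d$ diagonal blocks of $B(A(t))$ obey $B_{11}\le(d+1)I_d$ and $B_{22}\ge n_lI_d/(8\kappa^2)$. Let $V=\|\delta_1\|^2-\|\delta_2\|^2$. The cross terms cancel in its derivative, so for $n_l\ge8(d+1)\kappa^2$ we get
\[
\dot V=-2k_\delta\big(\delta_1^\top B_{11}\delta_1-\delta_2^\top B_{22}\delta_2\big)\ge-2k_\delta(d+1)V .
\]
Starting with $V>0$ shows that the rate is at most $k_\delta(d+1)$. Its ratio to $\gamma^*$ tends to zero as $n_l\to\infty$. The case $\kappa=1$ covers all combinations of translation, rotation and scaling.

\emph{Assumption~\ref{assu:solitary} cannot be dropped.} Take a complete graph, an affinely spanning set of leaders that is symmetric about the origin, and two followers at opposite points. Assumption~\ref{assu:stress} holds with $\Omega$ the orthogonal projection onto the space of affine dependences. Under any affine maneuver, the two followers have the same sum of projections over their edges to the leaders. The subspace on which their errors are equal is therefore invariant. The system matrix has trace $-k_\delta(d-1)n_l$ on it. By Liouville's formula, the rate is at most $k_\delta(d-1)n_l/d$, whereas $\gamma^*=k_\delta(d-1)(n_l+1)/d$.

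\section{CONCLUSIONS}\label{sec:conclusion}

We have determined how fast unrestricted affine maneuvers can make the fixed-gain bearing observer converge for generic nominal formations. The optimal rate depends only on mean follower degrees, is attained by a smooth periodic maneuver, and is also the optimal local rate of the SLAFT loop. Our proof gives no upper bound on the period or distortion of this maneuver. Finding such bounds, and determining the optimal rate for symmetric formations or under a prescribed flight envelope, are left for future work.

\appendix

\section{The proof of Theorem~\ref{theo:rate}}\label{app:rate}

We use three classical results. The first two are the theorems of Chow and Krener for matrix groups \citep{JS72,K74,AS04}. The third is the Poincar\'e--Miranda theorem \citep{K97}.

\begin{lemm}\label{lemm:classical}
Let a set $\mathcal Z$ of square matrices generate a Lie algebra of dimension $h$, and let $\mathbb H$ be the connected matrix Lie group with this algebra.
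\begin{itemize}
\item[(a)] Every element of $\mathbb H$ is a finite product of matrices $e^{tZ}$ with $Z\in\mathcal Z$ and $t\in\R$.
\item[(b)] For every $\varepsilon>0$ there are $Z_1,\dots,Z_h\in\mathcal Z$ such that $(t_1,\dots,t_h)\mapsto e^{t_hZ_h}\cdots e^{t_1Z_1}$ has rank $h$ at some point of $(0,\varepsilon)^h$.
\item[(c)] A continuous map $f:[-1,1]^K\to\R^K$ has a zero if each component $f_\alpha$ is positive on one of the faces $s_\alpha=\pm1$ and negative on the other.
\end{itemize}
\end{lemm}

Rescale time so that $k_\delta=1$, and let Assumption~\ref{assu:solitary} hold. Denote by $\Sym$ the space of symmetric traceless $d\times d$ matrices. Let $\mathcal K$ be the closed convex hull of $\{B(A):A\in\SL(d)\}$. By scale invariance, it contains $B(A)$ whenever $\det A>0$. Put
\[
X_0=\frac{d-1}{d}\,L\otimes I_d,\qquad \mathcal Y=\operatorname{span}(\mathcal K-X_0).
\]

\begin{lemm}\label{lemm:hull}
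The set $\mathcal K$ has the following properties.
\begin{itemize}
\item[(a)] It contains $L\otimes(I_d-\rho)$ for every positive semi-definite $\rho$ of trace one. In particular, $X_0\in\mathcal K$.
\item[(b)] It contains $X_0+Y$ for all sufficiently small $Y\in\mathcal Y$.
\item[(c)] For $S\in\Sym$ and every solitary edge $k$, both $L\otimes S$ and $q_kq_k^\top\otimes S$ belong to $\mathcal Y$.
\end{itemize}
\end{lemm}

\begin{proof}
(a) Choose a unit vector $\xi$ with $\xi^\top z_k\ne0$ for all $k$. For a rotation $R$, the matrix $B(R(\xi\xi^\top+\varepsilon\pi_\xi))$ tends to $L\otimes\pi_{R\xi}$ as $\varepsilon\downarrow0$. Convex combinations of these limits give the claim.

(b) Otherwise $X_0$ lies on the relative boundary of $\mathcal K$. Some nonzero linear functional $\ell$ on $\mathcal Y$ is then nonnegative on $\mathcal K-X_0$. For each $A$, the Haar average of $B(RA)$ over $R\in\mathrm{SO}(d)$ is $X_0$. Thus the continuous nonnegative function $R\mapsto\ell(B(RA)-X_0)$ has mean zero and vanishes identically. This gives $\ell=0$, a contradiction.

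(c) The first claim follows from (a). For the second, take any $w$ with $w^\top z_k>0$ and set $A_\varepsilon=\pi_{z_k}+\varepsilon wz_k^\top$ with $\varepsilon>0$. This matrix has positive determinant, and $A_\varepsilon z_k$ is parallel to $w$. For $l\ne k$ we have $A_\varepsilon z_l\to\pi_{z_k}z_l$ as $\varepsilon\downarrow0$, and the limit is nonzero because edge $k$ is solitary. Hence $B(A_\varepsilon)$ tends to $q_kq_k^\top\otimes\pi_w$ plus a matrix independent of $w$. The differences $\pi_w-\pi_{w'}$ span $\Sym$.
\end{proof}

Since $\tr\pi_x=d-1$, block $\sigma$ of every bearing Laplacian \eqref{eq:LB} has trace $N_\sigma\gamma_\sigma$. By Liouville's formula, every motion satisfies
\begin{equation}\label{eq:liouville}
e^{\Gamma t}\Phi(t)\in\mathbb G .
\end{equation}
Let $\mathcal R\subset\mathbb G$ be the set of matrices $e^{\Gamma T}\Phi(T)$, where $T>0$ and $A:[0,T]\to\SL(d)$ is smooth and equals $I_d$ near both endpoints. Such maneuvers can be concatenated, and $\Gamma$ commutes with every block diagonal matrix. Hence $\mathcal R$ is a semigroup, and so is its closure $\mathcal S$ in $\mathbb G$. Interiors are taken in $\mathbb G$. Our aim is to prove $\mathcal R=\mathbb G$.

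Write $\hat X=\Gamma-X$ for $X\in\mathcal K$. We can move smoothly from $I_d$ to any $A\in\SL(d)$, stay there for a time $t$, and return. By \eqref{eq:LB}, the transition matrices of the two transfers tend to $I$ as their durations tend to zero. Thus $e^{t(\Gamma-B(A))}\in\mathcal S$. The Lie product formula and closedness then give
\[
e^{t\hat X}\in\mathcal S\qquad\text{for all }X\in\mathcal K,\ t\ge0 .
\]
Let $\mathcal S_0\subset\mathcal S$ be the set of finite products of these exponentials. Shrinking the times joins each of its elements to $I$ by a path in $\mathcal S_0$.

\begin{lemm}\label{lemm:interior}
The set $\mathcal R$ has interior points arbitrarily close to $I$.
\end{lemm}

\begin{proof}
Let $\mathfrak a$ be the Lie algebra generated by the matrices $\Gamma-B(A)$. It contains $\hat X$ for all $X\in\mathcal K$, and hence contains $\mathcal Y$. We first show that it is the Lie algebra of $\mathbb G$.

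Let $\mathcal J$ be the space of symmetric matrices $M$ with $M\otimes\mathfrak{sl}(d)\subset\mathfrak a$. Commutators of elements of $\Sym$ span the skew-symmetric matrices. By Lemma~\ref{lemm:hull}(c), $q_kq_k^\top\in\mathcal J$ for every solitary edge. The identity
\[
[M\otimes S,M'\otimes S']+[M'\otimes S,M\otimes S']=(MM'+M'M)\otimes[S,S']
\]
shows that $MM'+M'M\in\mathcal J$ whenever $M,M'\in\mathcal J$. Let $E_{ij}$ denote the matrix units. A solitary edge from a leader to follower $i$ gives $E_{ii}\in\mathcal J$. For an edge $k$ between followers $i$ and $j$,
\[
E_{jj}=q_kq_k^\top+E_{ii}-\big(E_{ii}q_kq_k^\top+q_kq_k^\top E_{ii}\big).
\]
Induction along the paths of Assumption~\ref{assu:solitary} gives $E_{ii}\in\mathcal J$ for every follower.

For any two adjacent followers $i$ and $j$, a direct calculation gives
\[
\big[[E_{ii}\otimes u_1u_2^\top,\;L\otimes\pi_{u_1}-\Gamma],\;E_{jj}\otimes u_2u_1^\top\big]
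=\big[E_{ii}L\otimes u_1u_2^\top,\;E_{jj}\otimes u_2u_1^\top\big]
=-E_{ij}\otimes u_1u_1^\top .
\]
So the space $\{Z:E_{ij}\otimes Z\in\mathfrak a\}$ is nonzero. Brackets with $E_{ii}\otimes\mathfrak{sl}(d)$ and $E_{jj}\otimes\mathfrak{sl}(d)$ show that it is a two-sided ideal of $\R^{d\times d}$, and hence all of $\R^{d\times d}$. Brackets along paths now give $E_{ij}\otimes\R^{d\times d}\subset\mathfrak a$ for all $i\ne j$ in one component. Finally, $[E_{ij}\otimes I_d,E_{ji}\otimes I_d]=(E_{ii}-E_{jj})\otimes I_d$. Thus $\mathfrak a=\bigoplus_\sigma\mathfrak{sl}(N_\sigma)$.

By Lemma~\ref{lemm:classical}(b), there is a sequence of shapes with arbitrarily short positive dwell times for which the map from dwell times to $\mathbb G$ has full rank. Join these shapes to each other and to $I_d$ by short smooth transfers that are constant near their endpoints. This inserts fixed factors close to $I$ into the product, so the rank remains full. The new map takes values in $\mathcal R$, and the inverse function theorem proves the lemma.
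\end{proof}

Given an ordered basis of each block, let $\Delta_{\sigma,l}(G)$ be the leading principal minor of order $l$ of $G_\sigma$, where $1\le l<N_\sigma$. The next lemma is the main step.

\begin{lemm}\label{lemm:negative}
There are a matrix $D\in\mathcal S$ and an ordered orthonormal basis of each block such that
\begin{itemize}
\item[(a)] each $D_\sigma$ is diagonal with strictly decreasing positive entries;
\item[(b)] each $\Delta_{\sigma,l}$ is negative at some element of $\mathcal S_0$.
\end{itemize}
\end{lemm}

\begin{proof}
\emph{Step 1: choice of $D$.} By Assumption~\ref{assu:solitary}, the vectors $q_k$ of the solitary edges span $\R^{n_f}$. Choose $M=\sum_kc_kq_kq_k^\top$, summed over these edges, whose compression to each eigenspace of each $L_\sigma$ has simple spectrum. To see that this is possible, fix one eigenspace and pick a basis of it among the projections of the $q_k$. Add their rank-one matrices one at a time, with successively much smaller positive coefficients. Each addition creates one new small positive eigenvalue and keeps the earlier ones distinct. The discriminant of the compression is therefore a nonzero polynomial in $(c_k)$, and a generic choice works for all eigenspaces. Fix an orthonormal eigenbasis $\{\phi\}$ of each $L_\sigma$ that diagonalizes these compressions.

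Choose a generic positive diagonal matrix $\rho$ of trace one, with decreasing entries and first entry close to one. Then $W=I_d-\rho=\operatorname{diag}(w_1,\dots,w_d)$ satisfies
\[
0<w_1<\dots<w_d,\qquad w_1\lambda_{\max}(L)<w_2\lambda_{\min}(L),
\]
and the products $\lambda w_a$ differ for different pairs $(\lambda,a)$, where $\lambda$ ranges over the distinct eigenvalues of $L$. Take an invertible diagonal $S\in\Sym$ and set
\[
X_\eta=L\otimes W+\eta M\otimes S,\qquad \eta>0 .
\]
Since $\rho>0$, the matrix $L\otimes W$ is a convex combination of elements of $\mathcal K$ that gives positive weight to $X_0$. Lemma~\ref{lemm:hull} therefore implies $X_\eta\in\mathcal K$ for small $\eta$.

On $\R^{|\mathcal C_\sigma|}\otimes u_a$, the matrix $X_\eta$ acts as $w_aL_\sigma+\eta S_{aa}M_\sigma$. By first-order perturbation theory for symmetric matrices, each block of $X_\eta$ has simple spectrum for small $\eta>0$. Its eigenvectors, ordered by increasing eigenvalue and with suitable signs, converge as $\eta\downarrow0$ to the vectors $\phi\otimes u_a$ in a fixed order along which $\lambda w_a$ is nondecreasing. Call this the \emph{limit basis}. All vectors $\phi\otimes u_1$ come first in it, and its last vector has the form $\phi\otimes u_d$.

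We take $D=e^{\hat X_\eta}$ with its ordered eigenbasis, so (a) holds. Part (b) consists of finitely many strict inequalities. It suffices to prove them in the limit basis and then take $\eta$ small.

\emph{Step 2: rotation of one eigenspace.} Let $P$ be the spectral projection of $L$ for an eigenvalue $\lambda$. Put
\[
S_1=u_1u_d^\top+u_du_1^\top,\quad S_2=u_1u_1^\top-u_du_d^\top,\quad J=u_du_1^\top-u_1u_d^\top,\quad R(\theta)=e^{\theta P\otimes J}.
\]
We claim that for every $\theta$ there is $\tau\ge0$ with
\begin{equation}\label{eq:rotate}
e^{\tau\hat X_0}R(\theta)\in\mathcal S_0 .
\end{equation}
We use the polynomial argument of ensemble control \citep{LK06}. Since $[S_1,S_2]=2J$ and $[S_2,[S_2,J]]=4J$, the Lie algebra generated by $L\otimes S_1$ and $L\otimes S_2$ contains $L^{2j}\otimes J$ for all $j\ge1$. As $L>0$, the projection $P$ is a polynomial in $L^2$ without constant term. So the algebra contains $P\otimes J$.

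By Lemma~\ref{lemm:classical}(a), $R(\theta)=\prod_ie^{t_iY_i}$ with $t_i>0$, where each $Y_i$ is a real multiple of $L\otimes S_1$ or $L\otimes S_2$. By scaling $Y_i$ down and $t_i$ up, we may assume $X_0-Y_i\in\mathcal K$. Each $Y_i$ commutes with $\hat X_0$. Hence $\prod_ie^{t_i(\hat X_0+Y_i)}$ is the matrix in \eqref{eq:rotate}, with $\tau=\sum_it_i$.

\emph{Step 3: a negative minor.} Fix $\sigma$ and $l$, work in block $\sigma$, and let $U$ be the span of the first $l$ vectors of the limit basis. Some basis eigenvector $\phi$ satisfies
\begin{equation}\label{eq:straddle}
\phi\otimes u_1\in U,\qquad \phi\otimes u_d\notin U .
\end{equation}
Indeed, take $\phi$ from the first vector of the limit basis if $l\le|\mathcal C_\sigma|$, and from the last one otherwise. Let $\lambda$ be its eigenvalue, and define $R(\theta)$ with this $\lambda$. Let $F$ be the span of all basis eigenvectors for $\lambda$ that satisfy \eqref{eq:straddle}, and put $\nu=\dim F\ge1$.

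Decompose $U=U'\oplus(F\otimes u_1)$ orthogonally. Since $\phi\otimes u_1$ always precedes $\phi\otimes u_d$, the space $U'$ is a sum of lines fixed by $R(\theta)$ and planes rotated by it. Thus $R(\theta)$ preserves $U'$ and its orthogonal complement, and has determinant one on $U'$.

Choose a solitary edge whose vector $q$ has a nonzero projection $q_F$ onto $F$. Put $Y=qq^\top\otimes S_1$ and $\zeta=\|q_F\|^2/2$. For small $\varepsilon>0$, the set $\mathcal S_0$ contains
\[
e^{\hat X_0+\varepsilon Y}=e^{\hat X_0}\big(I+\varepsilon\tilde Y+O(\varepsilon^2)\big),\qquad
\tilde Y=\int_0^1e^{-s\hat X_0}Ye^{s\hat X_0}\,ds .
\]
The matrices $\tilde Y$ and $Y$ have the same compression to $F\otimes\R^d$, because the symmetric matrix $\hat X_0$ is scalar there. Let $\theta=\arccos(\varepsilon\zeta)$. By \eqref{eq:rotate}, and since $R(\theta)$ commutes with $\hat X_0$, the set $\mathcal S_0$ contains $e^{(\tau+1)\hat X_0}Q$, where
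\[
Q=R(\theta)\big(I+\varepsilon\tilde Y+O(\varepsilon^2)\big).
\]
The factor $e^{(\tau+1)\hat X_0}$ is positive and diagonal in the limit basis, so it does not change the sign of the minor.

For $y,y'\in F$, we have $R(\theta)^\top(y\otimes u_1)=y\otimes(\cos\theta\,u_1-\sin\theta\,u_d)$, and hence
\[
(y\otimes u_1)^\top Q\,(y'\otimes u_1)=\varepsilon\,y^\top(\zeta I-q_Fq_F^\top)y'+O(\varepsilon^2).
\]
The compression of $Q$ to $U'\oplus(F\otimes u_1)$ is therefore
\[
\begin{bmatrix}
R(\theta)|_{U'}+O(\varepsilon)&O(\varepsilon)\\
O(\varepsilon)&\varepsilon(\zeta I_\nu-q_Fq_F^\top)+O(\varepsilon^2)
\end{bmatrix}.
\]
Since $\det(\zeta I_\nu-q_Fq_F^\top)=-\zeta^\nu$, the Schur complement formula gives
\[
\Delta_{\sigma,l}(Q)=-\zeta^\nu\varepsilon^\nu+O(\varepsilon^{\nu+1}),
\]
which is negative for small $\varepsilon$.
\end{proof}

The last lemma converts vanishing minors into controllability. Criteria of this kind come from the theory of semigroups acting on flag manifolds \citep{ST95}. We give a direct proof of the version needed here.

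\begin{lemm}\label{lemm:criterion}
Let $\mathcal S\subset\mathbb G$ be a semigroup containing a matrix $D$ as in Lemma~\ref{lemm:negative}(a). If each $\Delta_{\sigma,l}$ vanishes somewhere in $\inte\mathcal S$, then $\mathcal S=\mathbb G$.
\end{lemm}

\begin{proof}
Let $\mathcal O$ consist of the matrices obtained from $\inte\mathcal S$ by multiplying each block by a positive number. It is open in the space of block diagonal matrices. Enumerate the pairs $(\sigma,l)$ by $\alpha=1,\dots,K$.

We first find, for each $\alpha=(\sigma,l)$, a segment $C_\alpha:[-1,1]\to\mathcal O$ such that $\Delta_\alpha$ has opposite signs at its ends and no other minor vanishes on it. Take $C\in\mathcal O$ with $\Delta_\alpha(C)=0$, and a nonzero null vector $y$ of the leading $l\times l$ submatrix of $C_\sigma$. After multiplying the first $l$ columns on the right by a matrix close to $I_l$, we may assume $y_l\ne0$.

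Let $\mathcal M$ be the linear space of block diagonal matrices whose corresponding submatrix annihilates $y$. It contains a matrix at which all the other minors equal $\pm1$. To construct one, start from $I$, exchange columns $l$ and $l+1$ of block $\sigma$, and set its entry $(i,l)$ to $-y_i/y_l$ for $i<l$. The other minors are thus nonzero polynomials on $\mathcal M$. We can perturb $C$ within $\mathcal M\cap\mathcal O$ so that none of them vanishes. Now $\Delta_\alpha$ is affine in the entry $(l,l)$, with slope $\Delta_{\sigma,l-1}\ne0$, where $\Delta_{\sigma,0}=1$. A small variation of this entry gives the segment.

For $s\in[-1,1]^K$ and $j\ge1$, put
\[
\Psi_j(s)=C_1(s_1)D^j\,C_2(s_2)D^j\cdots C_K(s_K)D^j .
\]
For $\alpha=(\sigma,l)$, the normalized exterior power $(\wedge^lD_\sigma)^j/\Delta_\alpha(D)^j$ converges to the orthogonal projection onto the wedge of the first $l$ basis vectors. Consequently, as $j\to\infty$,
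\[
\frac{\tr\wedge^l\big(\Psi_j(s)_\sigma\big)}{\Delta_\alpha(D)^{Kj}}\longrightarrow\prod_{\beta=1}^K\Delta_\alpha\big(C_\beta(s_\beta)\big)
\]
uniformly in $s$. The limit is positive on one of the faces $s_\alpha=\pm1$ and negative on the other. For large $j$, Lemma~\ref{lemm:classical}(c) gives a point $s$ at which all $K$ traces vanish.

Up to sign, these traces are the intermediate coefficients of the characteristic polynomials of the blocks. Rescale the blocks of $\Psi_j(s)$ to determinant one and call the result $\Psi$. Its block $\sigma$ has the characteristic polynomial $\mu^{N_\sigma}+(-1)^{N_\sigma}$. By the Cayley--Hamilton theorem, a positive power of $\Psi$ equals $I$.

A product of elements of $\mathcal S$ lies in $\inte\mathcal S$ if one of its factors does. Hence $\Psi$ and its powers lie in $\inte\mathcal S$. The semigroup $\mathcal S$ thus contains a symmetric neighborhood of $I$. Since $\mathbb G$ is connected, $\mathcal S=\mathbb G$.
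\end{proof}

\medskip
\noindent\emph{\textbf{Proof of Theorem~\ref{theo:rate}}}

\emph{(i)} Relation \eqref{eq:liouville} does not use Assumption~\ref{assu:solitary}. It gives $\|\Phi_\sigma(t)\|\ge(\det\Phi_\sigma(t))^{1/N_\sigma}=e^{-\gamma_\sigma t}$ for every $\sigma$.

\emph{(ii)} Use the basis of Lemma~\ref{lemm:negative}, fix one of the minors $\Delta$, and take $G_-\in\mathcal S_0$ with $\Delta(G_-)<0$. By Lemma~\ref{lemm:interior}, there is $H\in\inte\mathcal R$ so close to $I$ that
\[
\Delta(H)>0>\Delta(G_-H).
\]
Join $I$ to $G_-$ by a path in $\mathcal S_0$ and multiply the path on the right by $H$. The new path lies in $\inte\mathcal S$, and $\Delta$ vanishes somewhere on it. Lemma~\ref{lemm:criterion} gives $\mathcal S=\mathbb G$, so $\mathcal R$ is dense in $\mathbb G$.

For any $G\in\mathbb G$, the nonempty open set $G(\inte\mathcal R)^{-1}$ therefore meets $\mathcal R$. Hence $G$ is a product of two elements of $\mathcal R$ and belongs to $\mathcal R$. The corresponding $A$ equals $I_d$ near both endpoints, so its periodic extension is smooth.

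\emph{(iii)} For $G=I$ we have $\|\Phi(jT)\|=e^{-\gamma^*jT}$ for all integers $j\ge0$. Since $L_{Bff}\ge0$, the norm $\|\Phi(t)\|$ is nonincreasing. Taking $j=\lfloor t/T\rfloor$ gives the estimate. \qed

\section{The proof of Theorem~\ref{theo:loop}}\label{app:loop}

\emph{(i)} The characteristic roots of the unforced system \eqref{eq:loop2} solve $s^2+k_v\mu s+k_p\mu=0$, where $\mu$ is an eigenvalue of $\Omega_{ff}$. Substituting $s=z-\gamma^*$ gives
\[
z^2+(k_v\mu-2\gamma^*)z+(\gamma^*)^2+\mu(k_p-\gamma^*k_v)=0 .
\]
All coefficients are positive, so every root $s$ has real part less than $-\gamma^*$.

Let $\Phi$ be the transition matrix along the planned maneuver. The matrix $\Theta(t)=e^{\Gamma t}\Phi(t)$ is periodic, so it and its inverse are bounded. Write $\delta_f=e^{-\Gamma t}\Theta(t)y$. Since $\Gamma$ commutes with block diagonal matrices, \eqref{eq:loop1} becomes
\[
\dot y=-k_\delta\Theta^{-1}\big[L_{Bff}(p^*+\tilde p)-L_{Bff}(p^*)\big]\Theta\,y .
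\]
The planned distances and speeds have positive lower bounds. Hence there are $\varepsilon_0,C_1>0$ such that, while $\|x\|\le\varepsilon_0$, the actual distances and speeds are bounded away from zero and $\|\dot y\|\le C_1\|x\|\,\|y\|$.

Let $0<\|x(0)\|<\varepsilon_0$, and consider the maximal interval starting at $0$ on which $\|x\|\le\varepsilon_0$ and $\|y\|\le2\|x(0)\|$. On this interval, $\|\delta_f(t)\|$ is at most a constant times $e^{-\gamma^*t}\|x(0)\|$. Variation of constants in \eqref{eq:loop2} gives \eqref{eq:local} there, with $C$ independent of the interval and of $x(0)$. Gronwall's inequality then yields
\[
\|y(t)\|\le\|x(0)\|\exp\big(C_1C\|x(0)\|/\gamma^*\big).
\]
If $\|x(0)\|$ is small enough, both inequalities defining the interval hold with a uniform margin. The interval is therefore $[0,\infty)$, which proves (i).

\emph{(ii)} Suppose that \eqref{eq:local} holds with an exponent $\gamma>0$ in place of $\gamma^*$, and let $\Phi$ be the transition matrix along the planned maneuver. Take $x(0)=(\eta\delta_0,0,0)$ and let $\eta\downarrow0$. On every bounded time interval, $\tilde p\to0$ uniformly, so \eqref{eq:loop1} gives $\delta_f(t)/\eta\to\Phi(t)\delta_0$. Thus $\|\Phi(t)\|\le Ce^{-\gamma t}$ for all $t\ge0$. Theorem~\ref{theo:rate}(i) implies $\gamma\le\gamma^*$. \qed

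\end{document}
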